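# The Price of Hidden Variables in Nonmyopic Value of Information

Claude

*Autonomous unpublished manuscript*

## Abstract

When posteriors can be computed efficiently, can we also choose efficiently which tests to pay for? We study this question for noisy, correlated tests described by a graphical model, and show that the answer depends on the variables that cannot be tested.

Suppose first that only the state $Y\in\mathcal Y$ is hidden, that given $Y$ the $n$ tests factor over a common graph of treewidth $w$, and that test costs are within a constant factor of each other. We introduce MEDIC, which optimizes a submodular surrogate in a single "median" model. For utilities in $[0,1]$, it comes within an additive $\eta$ of every adaptive policy of expected cost $B$, at expected cost $O((w+1)\log^2 n\,\log|\mathcal Y|/\eta^2)\cdot B$. It runs in polynomial time for fixed $w$ and a fixed outcome alphabet.

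We then show that further hidden variables make the problem almost polynomially hard. Under the randomized Exponential Time Hypothesis, no quasi-polynomial-time algorithm achieves a cost factor of $n^{o(1/\log\log n)}$ on tree networks with polylogarithmically many values per variable, or on hidden Markov models with $n^2$ states. This holds even if the optimal policy identifies a uniform bit with certainty and the algorithm needs only 51% accuracy.

## 1 Introduction

A physician choosing a treatment can order many tests, each at a cost. The results are noisy, and they remain correlated even when the disease is known: two assays may share a sample, and neighboring biopsies tend to agree. Graphical models describe such dependence compactly and, when the graph is close to a tree, support exact inference. The physician also needs a policy that says which test to order next and when to stop. Correlation makes this difficult. If $X_1$ is a fair coin and $X_2=X_1\oplus Y$, then neither test says anything about $Y$, while the pair determines it.

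Chen et al. [1] pose this problem for any prior that admits efficient inference. Their algorithm, DIRECT, treats every possible vector of outcomes as a separate hypothesis. With $n$ noisy tests there can be $2^n$ or more such vectors, and the term $\ln(1/p_{\min})$ in their guarantee is then at least linear in $n$. We ask what can be achieved by working with the graphical model itself.

**Related work** Value of information goes back to Howard [2]. Krause and Guestrin [3] optimize it exactly for local rewards on chains whose variables can be observed. They also show that exact optimization is PP-hard for naive Bayes models and $\mathrm{NP}^{\mathrm{PP}}$-hard for polytrees. These hardness results do not exclude policies that spend more than the optimum and give up a little utility.

For explicit lists of hypotheses, approximation guarantees are known through EC² [4], HEC [5], DIRECT [1] and adaptive submodular ranking [6]. For tests that are conditionally independent given the hidden state, greedy information gain [7] and ECED [8] have guarantees that deteriorate with the noise level. Heckerman et al. [9] treat Markov-dependent evidence by a central limit approximation. Ghuge et al. [10] study the certification of matroid conditions under correlations. We know of no polylogarithmic guarantee for an arbitrary decision about a hidden state with many values, given tests that are dependent along a tree.

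**Our contributions** We prove an upper bound and a lower bound.

1. When only $Y$ is hidden, the treewidth is bounded and costs are comparable, MEDIC matches any adaptive policy up to a fixed additive loss, at a polylogarithmic multiple of its expected cost (Theorem 3 and Corollary 4). The factor does not depend on the noise, on $p_{\min}$, or on the number or overlap of the decision regions.
2. When the internal variables of a tree are hidden and take polylogarithmically many values, a factor of $n^{\Omega(1/\log\log n)}$ is unavoidable under the randomized Exponential Time Hypothesis (Theorem 5). The same holds for hidden Markov models with $n^2$ states. The bound applies to the exact problem of [1], already with two decisions.

Thus, under that hypothesis, efficient inference alone does not yield an efficient and near-optimal surrogate.

## 2 Background and Problem Statement

**Value of information under a budget.** A hidden state $Y$ takes values in an explicitly listed set $\mathcal Y$ and has prior $\mu$. There are $n\ge2$ tests $\mathcal T$. Test $t$ costs $c(t)>0$ and reveals $X_t\in\mathcal X$, where $|\mathcal X|=q\ge2$. Repeating a test gives the same outcome. For a utility $u:\mathcal Y\times\mathcal D\to[0,1]$, the value of observations $\mathbf x_{\mathcal A}$ is

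$$\mathrm{VoI}(\mathbf x_{\mathcal A})=\max_{d\in\mathcal D}\mathbb E[u(Y,d)\mid \mathbf x_{\mathcal A}].$$

A policy $\pi$ chooses tests adaptively, possibly at random. We write $\mathrm{cost}(\pi)$ for its expected cost and $\mathrm{val}(\pi)$ for the expected value of its final observations.

The NVOI-NMU problem of [1] asks for the cheapest policy whose final decision is $\varepsilon$-optimal for every outcome vector consistent with its observations. We consider a relaxation. Given $B$ and $\eta\in(0,1]$, we seek a policy $\pi$ with

$$\mathrm{cost}(\pi)\le \Gamma B,\qquad \mathrm{val}(\pi)\ge \mathrm{val}(\pi^*)-\eta\quad\text{for all }\pi^*\text{ with }\mathrm{cost}(\pi^*)\le B. \tag{1}$$

We call $\Gamma$ the *cost factor*. If $B$ is the optimal NVOI-NMU cost, a solution of (1) loses at most $\varepsilon+\eta$ in expectation relative to performing all tests.

**Correlated tests.** We say that the tests have *treewidth $w$ given $Y$* if every $\mathbb P[\mathbf x_{\mathcal T}\mid y]$ is a product of nonnegative factors on the bags of one tree decomposition of width $w$. The decomposition and the rational factors are the input. The factors may depend on $y$ arbitrarily. Naive Bayes has $w=0$, and tree-augmented naive Bayes has $w=1$.

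We work with a *block forest*. This is a rooted forest whose nodes, called blocks, partition $\mathcal T$, and for which

$$\mathbb P[\mathbf x_{\mathcal T}\mid y]=\prod_b P^y_{(b,\,\mathbf x_{\mathrm{anc}(b)})}(\mathbf x_b). \tag{2}$$

Here $\mathrm{anc}(b)$ is the set of tests in the strict ancestors of $b$. A pair $v=(b,\mathbf x_{\mathrm{anc}(b)})$ is a *context*, $P^y_v$ is a distribution on outcomes of $b$, and $c_v$ is the total cost of $b$. Two parameters matter:

- $L$, the largest number of blocks on a path from a root to a leaf;
- $\kappa$, the largest ratio, over tests $t$, between the total cost of the block of $t$ and its ancestors, and $c(t)$.

Treewidth $w$ yields a block forest with $L\le1+\log_2n$ and $\kappa\le(w+1)L\,c_{\max}/c_{\min}$ (Appendix B).

Contexts form a forest too. Let $x$ be an outcome at $v=(b,\mathbf x_{\mathrm{anc}(b)})$. A context lies *below* $(v,x)$ if its block is a strict descendant of $b$ and its assignment extends $(\mathbf x_{\mathrm{anc}(b)},x)$. It is a *child* of $(v,x)$ if, in addition, its block is a child of $b$.

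A policy is *top-down* if it observes whole blocks, each after its parent. Every policy can be simulated top-down at no more than $\kappa$ times its cost.

A *model* $K$ is any choice of distributions $K_v$, one per context. When a top-down policy visits $v$ in model $K$, the outcome has law $K_v$ given the past. Policies are extended to impossible outcomes by stopping.

## 3 The Median Coverage Algorithm

The algorithm, *Median Coverage* (MEDIC), plans in one known model with no hidden state. It looks for observations that would distinguish many states from that model.

**The median model.** For distributions $p,p'$, let

$$h(p,p')=1-\sum_x\sqrt{p(x)p'(x)},\qquad a(p,p')=\frac14\sum_x\frac{(p(x)-p'(x))^2}{p(x)+p'(x)},$$

with $0/0=0$. The first is the squared Hellinger distance, so $\sqrt h$ is a metric. The second avoids square roots. It satisfies $h/2\le a\le h$, because $(\sqrt p+\sqrt{p'})^2/(p+p')\in[1,2]$.

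For a context $v$ and a state $y$ in the support of $\mu$, define

$$r_v(y)=\min\Big\{r\ge0:\ \mu\{y':a(P^y_v,P^{y'}_v)\le r\}\ge\tfrac12\Big\}.$$

Set $Q_v=P^y_v$ for a state $y$ minimizing $r_v(y)$. Different contexts may use different states. This rule is the metric median used in robust estimation [11]. It plays the role of the majority outcome in noise-free decision trees [12].

Averaging would not do. Suppose a state of small mass $p$ makes $k$ tests positive, and all other states make them negative. The averaged model predicts some positive result with probability about $\min(1,kp)$, although the tests carry only about $p\ln(1/p)$ nats.

**The surrogate.** Put $a_{y,v}=a(P^y_v,Q_v)$. For a set $V$ of contexts and a top-down policy $\pi$, let

$$f(V)=\sum_y\mu(y)\Big(1-\prod_{v\in V}(1-a_{y,v})\Big),\qquad S(\pi)=\mathbb E_Q\big[f(\text{contexts visited by }\pi)\big]. \tag{3}$$

The function $f$ is a probabilistic coverage function, so it is monotone and submodular. Like the objective of [1], it is built from a Noisy-OR, here taken over observations.

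Let $I(\pi)$ be the mutual information between $Y$ and the transcript of $\pi$ under the true prior. The surrogate is aligned with the decision problem for entire adaptive policies:

**Lemma 1.** *For every top-down policy $\pi$ and every utility in $[0,1]$,*

$$\tfrac1{48}\big(\mathrm{val}(\pi)-\mathrm{VoI}(\emptyset)\big)^2\ \le\ S(\pi)\ \le\ 1728\,I(\pi).$$

By the left inequality, we may stop once no cheap policy scores well. By the right inequality, the scores that we collect add up to $O(H(Y))$, where $H(Y)\le\ln|\mathcal Y|$ is the entropy. Charging exploration to entropy in this way is familiar from information-directed sampling [13].

**Optimizing the surrogate.** A useful context may be reached only after several uninformative blocks and rare outcomes, so we plan with a linear program. Fix a price $\alpha>0$. For each root context $\rho$, the program has nonnegative variables $z_v$ and $g_{y,v}$ on the tree of $\rho$:

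$$\begin{aligned}
\max\quad&\sum_{y,v}\mu(y)g_{y,v}-\alpha\sum_vc_vz_v\\
\text{s.t.}\quad&z_\rho=1,\qquad g_{y,v}\le a_{y,v}z_v,\\
&z_{v'}\le Q_v(x)z_v&&\text{for every child }v'\text{ of }(v,x),\\
&\sum_{v'\text{ below }(v,x)}g_{y,v'}\le Q_v(x)z_v&&\text{for all }y,v,x.
\end{aligned}\tag{4}$$

A solution defines a policy $\pi_z$. It visits $\rho$ first. After seeing $x$ at $v$, it visits each child $v'$ of $(v,x)$ independently with probability $z_{v'}/(Q_v(x)z_v)$, in depth-first order.

This adapts the group Steiner rounding of Garg, Konjevod and Ravi [14]. Related programs appear for graphs of bounded treewidth [15] and for submodular Markov decision processes [16]. Write $\mathrm{cost}_Q$ for expected cost in the median model.

**Lemma 2.**

*(a) If none of the programs (4) has positive value, then $S(\pi)\le\alpha\,\mathrm{cost}_Q(\pi)$ for every top-down $\pi$.*

*(b) A solution of positive value satisfies $S(\pi_z)>\frac{\alpha}{2L}\mathrm{cost}_Q(\pi_z)$.*

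MEDIC repeats the following round.

1. Remove the observed blocks and the contexts that disagree with the observations. Replace $\mu$ by the posterior, and recompute $Q$.
2. Solve (4) for each remaining root. If none has positive value, stop and take the Bayes decision.
3. Otherwise run $\pi_z$ for a solution of positive value. End the round just before any block that would raise its cost above $\Lambda=4L/\alpha$.

**Theorem 3.** *Suppose the tests have a block forest with parameters $L$ and $\kappa$. Then MEDIC stops after at most $n$ rounds of testing and has expected cost $O(L\,H(Y)/\alpha)$. For every policy $\pi^*$ and every utility in $[0,1]$,*

$$\mathrm{val}(\mathrm{MEDIC})\ge\mathrm{val}(\pi^*)-28\sqrt{\alpha\kappa\,\mathrm{cost}(\pi^*)}.$$

The policy $\pi^*$ need not be top-down. MEDIC does not consult the utility while testing, so one run serves all utilities. Taking $\alpha=\eta^2/(784\kappa B)$ and the forest of Appendix B gives:

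**Corollary 4.** *If the tests have treewidth $w$ given $Y$, then MEDIC solves Problem (1) with*

$$\Gamma=O\Big(\frac{c_{\max}}{c_{\min}}\cdot\frac{(w+1)\log^2n\cdot H(Y)}{\eta^2}\Big),$$

*in time polynomial in the input size and $n^{(w+1)\log_2q}$.*

## 4 Models with Further Hidden Variables

A variable that cannot be tested behaves like a test of infinite cost, for which Corollary 4 says nothing. We now show that this is a real obstacle. The randomized Exponential Time Hypothesis (rETH) [17] states that, for some $\epsilon_0>0$, no bounded-error algorithm solves 3-SAT on $n_0$ variables in time $O(2^{\epsilon_0n_0})$.

**Theorem 5.** *Assume rETH. For every $A\ge1$ there are constants $\beta,C>0$ such that no randomized algorithm with running time $2^{O((\log n)^A)}$ solves the following problem.*

*The input is a number $B$ and a tree-structured Bayesian network on $O(n)$ variables, each with at most $(\log n)^C$ values. The root $Y$ is a uniform bit, the $n$ leaves are unit-cost tests, and the other variables are hidden. It is promised that some policy of expected cost at most $B$ identifies $Y$ with certainty. The algorithm must guess $Y$ correctly with probability at least $0.51$, at expected cost at most $n^{\beta/\log\log n}\cdot B$.*

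*The same holds when, given $Y$, the tests are the emissions of a time-inhomogeneous hidden Markov model with at most $n^2$ states.*

Exact inference takes polynomial time in both classes. In the hard instances, all tests together determine $Y$. Hence, for $u(y,d)=\mathbf 1[y=d]$ and $\varepsilon<1$, a policy is feasible for NVOI-NMU exactly when it identifies $Y$. The lower bound therefore applies to NVOI-NMU with two disjoint decision regions, as well as to Problem (1) with $\eta=0.49$.

For comparison, suppose every variable other than $Y$ in such a tree could be tested at unit cost. Corollary 4 would then give a factor $O(\log^2n)$ for fixed $\eta$, in time $n^{O(\log\log n)}$.

**The lock construction.** We start from a family of $M$ triples covering a universe of $3k$ elements, and a height $J$. A *lock* of height $\ell\le J$ stores a secret in $\{0,\dots,q_\ell-1\}$, where $q_\ell=J-\ell+2$. A lock of height $0$ is a test that returns its secret. A lock of height $\ell\ge1$ is generated as follows.

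1. Draw shares $s_1,\dots,s_k$ uniformly, subject to their sum being the secret modulo $q_\ell$.
2. Draw independent uniform elements $e_1,\dots,e_k$ of the universe.
3. For each $j\le k$ and each triple $E$, create a lock $(j,E)$ of height $\ell-1$. Its secret is $s_j$ if $e_j\in E$, and the *blank* symbol $q_\ell$ otherwise.

The children with first index $j$ form *group* $j$. The top lock has height $J$ and stores $Y$, so there are $n=(kM)^J$ tests.

To learn anything about a secret, a policy must find a non-blank child in every group. This search is cheaper by a constant factor when $k$ of the triples partition the universe than when no $k$ triples come close to doing so. The factors multiply over the $J$ levels.

The one-level gap is that of min-sum set cover [18], and the recursive sharing follows Benaloh and Leichter [19]. Self-composition has been used before to amplify hardness for decision trees [20]. Here the composition keeps the model a tree with small domains, so inference stays easy.

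**Hidden chains that forget.** The hard models remember their secrets over long distances. Hidden chains that mix are covered by the upper bound.

**Corollary 6.** *Suppose costs are unit and, given $Y$, the tests are the emissions of a hidden Markov model. Suppose each transition matrix $T$ satisfies $\zeta\nu(z')\le T(z,z')\le\nu(z')/\zeta$, for a given $\zeta\in(0,1]$ and some distribution $\nu$ that may depend on $T$. Let $w=\lceil\zeta^{-2}\ln(3n^2/\eta)\rceil$. Then Problem (1) can be solved with $\Gamma=O(w\log^2n\log|\mathcal Y|/\eta^2)$, in time polynomial in the input size and $n^{(w+1)\log_2q}$.*

## 5 Conclusion

A submodular surrogate handles noisy tests of bounded treewidth and comparable cost when the state is the only hidden variable. With a tree of hidden variables, no efficient method comes close unless rETH fails.

Our upper bound controls expected utility up to an additive $\eta$. It does not give the outcome-by-outcome certificate of NVOI-NMU, and its constants are large. Our lower bound uses hidden variables with polylogarithmically many values. Trees of hidden variables with constantly many values are not settled by either result.

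## A Table of Notations

| Symbol | Meaning |
|---|---|
| $n$, $q$, $w$ | number of tests, outcomes per test, treewidth given $Y$ |
| $L$, $\kappa$ | depth of the block forest, overhead of testing top-down |
| $v$, $c_v$ | a context and the cost of its block |
| $P^y$, $Q$ | the model of state $y$, the median model |
| $h$, $a$ | squared Hellinger distance, its rational proxy |
| $S(\pi)$, $I(\pi)$ | surrogate value and mutual information of a policy |
| $\alpha$, $\Lambda$ | price per unit cost, spending limit of a round |
| $3k$, $M$, $J$ | universe size, number of triples, height of the top lock |

## B Efficient Computation of MEDIC

**Building the forest.** Join two tests when they share a bag. Every connected induced subgraph has a bag whose removal leaves components of at most half its size, and such a bag is found by trying them all [21]. In each component, make the vertices of such a bag a block. Then recurse on the remaining components to obtain its children.

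Blocks have at most $w+1$ tests and component sizes halve. Therefore $L\le1+\log_2n$ and $\kappa\le(w+1)L\,c_{\max}/c_{\min}$.

The tests in one factor are pairwise adjacent, so their blocks lie on one path from a root. Fix $y$, assign each factor to its deepest block, and let $\psi_b$ be the product of the factors assigned to $b$. From the leaves up, compute

$$Z_b(\mathbf x_{\mathrm{anc}(b)})=\sum_{\mathbf x_b}\psi_b(\mathbf x_b,\mathbf x_{\mathrm{anc}(b)})\prod_{b'\text{ child of }b}Z_{b'}(\mathbf x_b,\mathbf x_{\mathrm{anc}(b)}).$$

Let $P^y_v(\mathbf x_b)$ be the summand divided by $Z_b$, and let $P^y_v$ be uniform if $Z_b=0$. If all $Z_b$ are positive at $\mathbf x_{\mathcal T}$, the product in (2) telescopes to $\mathbb P[\mathbf x_{\mathcal T}\mid y]$. Otherwise both sides vanish: on the right, the parent of a topmost block with $Z_b=0$ contributes zero.

**Running time.** There are at most $nq^{(w+1)(L-1)}\le n^{1+(w+1)\log_2q}$ contexts, each with at most $q^{w+1}$ outcomes. Posteriors and the coefficients of (4) are rational numbers of polynomial length. Each round solves at most $n$ linear programs, which gives the time bound of Corollary 4.

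## C Proofs

A transcript records the random seed of the policy, the visited contexts and their outcomes. Write $K[\pi]$ for its law in model $K$, and $h_\pi(K,K')=h(K[\pi],K'[\pi])$.

For numbers $p_i\in[0,1]$, let $\mathrm{OR}(p_i)=1-\prod_i(1-p_i)$. This function is monotone. For $\theta_i\in[0,1]$,

$$\mathrm{OR}(p_i)=\sum_ip_i\prod_{j<i}(1-p_j),\qquad \mathrm{OR}(\theta_ip_i)\ge\sum_i\theta_ip_i\prod_{j<i}(1-p_j). \tag{5}$$

### C.1 Proof of Lemma 1

We first compare the distance between transcripts with a Noisy-OR of local distances. Estimates of this type are classical for Hellinger processes [22, Chapter V]. We give a direct proof of the form we need.

**Lemma 7.** *For models $K,K'$ and a top-down $\pi$, let $h_v=h(K_v,K'_v)$ and*

$$N(K,K')=\mathbb E_K[\mathrm{OR}(h_v:v\text{ visited})].$$

*Then $h_\pi(K,K')/12\le N(K,K')\le3h_\pi(K,K')$.*

*Proof.* Write $h_\pi=h_\pi(K,K')$. For a partial transcript $\omega$, let $K(\omega)$ be its probability, and let $\Pi(\omega)$ be the product of $1-h_v$ over its contexts.

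Define a model $G$ by $G_v=\sqrt{K_vK'_v}/(1-h_v)$, with $G_v$ arbitrary if $h_v=1$. On complete transcripts with $KK'>0$ we have $\sqrt{KK'}=G\Pi$, and hence $\sqrt{KK'}=(K\Pi\cdot K'\cdot G)^{1/3}$. Summing over transcripts and applying Hölder's inequality gives $1-h_\pi\le(1-N(K,K'))^{1/3}$. Thus $N(K,K')\le1-(1-h_\pi)^3\le3h_\pi$.

For the other direction, let $F=\Pi\sqrt{KK'}$. The values of $F$ sum to $1$ over the seeds, and to at most $1-h_\pi$ over complete transcripts. If $\pi$ visits $v(\omega)$ after $\omega$, the one-step extensions of $\omega$ have total value $(1-h_{v(\omega)})^2F(\omega)$. Summing the losses over incomplete $\omega$,

$$h_\pi\le2\sum_\omega h_{v(\omega)}\Pi(\omega)\sqrt{K(\omega)K'(\omega)}\le2\sqrt{N(K,K')\,N(K',K)}.$$

The last step is Cauchy–Schwarz, since $N(K,K')=\sum_\omega h_{v(\omega)}\Pi(\omega)K(\omega)$ by (5). Substituting $N(K',K)\le3h_\pi$ finishes the proof. □

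*Proof of Lemma 1.* Let $\Delta(\pi)=\sum_y\mu(y)h_\pi(P^y,Q)$. We prove

$$\frac{\Delta(\pi)}{24}\le S(\pi)\le3\Delta(\pi),\qquad \mathrm{val}(\pi)-\mathrm{VoI}(\emptyset)\le\sqrt{2\Delta(\pi)},\qquad\Delta(\pi)\le576\,I(\pi). \tag{6}$$

These imply the lemma, since $\mathrm{val}(\pi)\ge\mathrm{VoI}(\emptyset)$.

*First claim.* By $h/2\le a\le h$ and (5), $S(\pi)$ lies between $\frac12\sum_y\mu(y)N(Q,P^y)$ and $\sum_y\mu(y)N(Q,P^y)$. Now apply Lemma 7.

*Second claim.* Fix the Bayes decision rule of $\pi$, extended arbitrarily to impossible transcripts. If the transcript were drawn from $Q[\pi]$, it would be independent of $Y$, and the rule would earn at most $\mathrm{VoI}(\emptyset)$. Total variation distance is at most $\sqrt{2h}$. So replacing $Q[\pi]$ by $P^y[\pi]$ in each state $y$ adds at most $\sum_y\mu(y)\sqrt{2h_\pi(P^y,Q)}\le\sqrt{2\Delta(\pi)}$.

*Third claim.* For all $v$ and all $y$ in the support of $\mu$, the median satisfies

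$$\mu\Big\{y':h(P^y_v,P^{y'}_v)\ge\tfrac18h(P^y_v,Q_v)\Big\}\ge\tfrac12. \tag{7}$$

To see this, let $r=\min_{y''}r_v(y'')$ and $h_0=h(P^y_v,Q_v)$.

- If $h_0\ge8r$, then at least half of the mass has $h(Q_v,P^{y'}_v)\le2r\le h_0/4$. For these states, the triangle inequality for $\sqrt h$ gives $h(P^y_v,P^{y'}_v)\ge h_0/4$.
- If $h_0<8r$, then $h_0/8<r_v(y)$. So more than half of the mass has $h(P^y_v,P^{y'}_v)\ge a(P^y_v,P^{y'}_v)>h_0/8$.

Now fix $y$ and a transcript, and draw $y'\sim\mu$. Let $\theta_v=1/8$ if the event in (7) holds at $v$, and $\theta_v=0$ otherwise. Then $\mathbb E\theta_v\ge1/16$. The lower bound in (5) is linear in the $\theta_v$, so

$$\mathbb E_{y'}\,\mathrm{OR}\big(h(P^y_v,P^{y'}_v)\big)\ge\tfrac1{16}\mathrm{OR}\big(h(P^y_v,Q_v)\big),$$

where $v$ ranges over the visited contexts. Average over transcripts drawn from $P^y[\pi]$ and apply Lemma 7 twice:

$$h_\pi(P^y,Q)\le12N(P^y,Q)\le192\,\mathbb E_{y'}N(P^y,P^{y'})\le576\,\mathbb E_{y'}h_\pi(P^y,P^{y'}).$$

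Finally, let $\phi_y=\sqrt{P^y[\pi]}$, viewed as a vector, and let $\bar P=\sum_y\mu(y)P^y[\pi]$. Since $\mathrm{KL}\ge2h$,

$$\mathbb E_{y,y'}h_\pi(P^y,P^{y'})=\mathbb E_y\|\phi_y-\mathbb E\phi\|^2\le\mathbb E_y\big\|\phi_y-\sqrt{\bar P}\big\|^2=2\,\mathbb E_yh(P^y[\pi],\bar P)\le I(\pi).\qquad\square$$

### C.2 Proof of Lemma 2

Work in model $Q$. For each pair $(y,v)$, toss an independent coin with heads probability $a_{y,v}$, unseen by the policy. Then $S(\pi)$ is the $\mu$-average of the probability that some visited context has heads for $y$.

*(a)* Let $z_v$ be the probability that $\pi$ visits $v$. Let $g_{y,v}$ be the probability that $v$ is the first visited context with heads for $y$. Then $g_{y,v}\le a_{y,v}z_v$.

The policy visits $v$ and sees $x$ with probability $Q_v(x)z_v$. This event is necessary for visiting a child of $(v,x)$, and also for the first heads to occur below $(v,x)$. So all inequalities of (4) hold.

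These inequalities are homogeneous. On a tree with $z_\rho>0$, dividing by $z_\rho$ gives a feasible solution, so that tree contributes at most $0$ to the objective. On the other trees all variables vanish. Summing over trees gives $S(\pi)-\alpha\,\mathrm{cost}_Q(\pi)\le0$.

*(b)* By induction from the root, $\pi_z$ visits $v$ with probability $z_v$. Hence $\mathrm{cost}_Q(\pi_z)=\sum_vc_vz_v$.

Fix $y$ and drop it from the subscripts. Let $\xi_v$ indicate that $v$ is visited and has heads, and put

$$W=\sum_{v:\,g_v>0}\frac{g_v}{a_vz_v}\,\xi_v.$$

Then $\mathbb EW=\sum_vg_v$ and $\mathbb EW^2=\sum_vg_v\,\mathbb E[W\mid\xi_v=1]$. We bound the contributions to $\mathbb E[W\mid\xi_v=1]$.

- The context $v$ and each of its at most $L-1$ strict ancestors contribute at most $1$, since every coefficient in $W$ is at most $1$.
- A strict descendant $v'$ contributes $g_{v'}/z_v$. By the last constraint of (4), summed over $x$, these terms total at most $1$.
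- Any other $v'$ has a deepest common ancestor $v_0$ with $v$. Let $x$ be the outcome at $v_0$ that leads to $v$. If $v'$ is not below $(v_0,x)$, it cannot be visited. Otherwise $v$ and $v'$ lie in the subtrees of different children of $(v_0,x)$, which are explored independently. So $v'$ contributes $g_{v'}/(Q_{v_0}(x)z_{v_0})$. These terms total at most $1$ for each of the at most $L-1$ choices of $v_0$.

Hence $\mathbb EW^2\le2L\,\mathbb EW$, and Cauchy–Schwarz gives $\mathbb P[W>0]\ge\sum_vg_v/(2L)$. Averaging over $y$,

$$S(\pi_z)\ge\frac1{2L}\sum_{y,v}\mu(y)g_{y,v}>\frac\alpha{2L}\,\mathrm{cost}_Q(\pi_z).\qquad\square$$

### C.3 Proof of Theorem 3

We first relate the two notions of cost. Apply $p\le2p'+2(\sqrt p-\sqrt{p'})^2$ to transcript probabilities under $Q$ and $P^y$, and average over $y$. For a top-down policy that never spends more than $\Lambda_0$, this gives

$$\mathrm{cost}(\pi)\le2\,\mathrm{cost}_Q(\pi)+4\Lambda_0\Delta(\pi),\qquad \mathrm{cost}_Q(\pi)\le2\,\mathrm{cost}(\pi)+4\Lambda_0\Delta(\pi). \tag{8}$$

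Between rounds, the set of observed blocks is closed under taking ancestors. Given the history, the remaining tests therefore satisfy (2), with the posterior as prior. So the preceding results apply in every round.

*Cost.* Let $\hat\pi$ be the truncation of $\pi_z$ run in some round. Lemma 2(b) gives $S(\pi_z)>2\,\mathrm{cost}_Q(\pi_z)/\Lambda$. By Markov's inequality, truncation changes the run with $Q$-probability at most $\mathrm{cost}_Q(\pi_z)/\Lambda$. Since $0\le f\le1$,

$$S(\hat\pi)>\mathrm{cost}_Q(\pi_z)/\Lambda\ge\mathrm{cost}_Q(\hat\pi)/\Lambda.$$

In particular $S(\hat\pi)>0$, so the root block fits within the limit and is observed. There are thus at most $n$ rounds of testing. By (6) and (8),

$$\mathrm{cost}(\hat\pi)\le2\Lambda S(\hat\pi)+4\Lambda\Delta(\hat\pi)\le10\Lambda\Delta(\hat\pi)\le5760\,\Lambda\,I(\hat\pi).$$

By the chain rule for mutual information, the expected sum of $I(\hat\pi)$ over all rounds is at most $H(Y)$. The total expected cost is therefore $O(LH(Y)/\alpha)$.

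*Value.* Condition on a history $\omega$ at which MEDIC stops. Let $\pi$ be any top-down continuation, with conditional expected cost $B_\omega$. Put $\lambda=192\alpha$, and let $\pi'$ be $\pi$ stopped just before its cost would exceed $1/\lambda$. By Markov's inequality, $\mathrm{val}(\pi')\ge\mathrm{val}(\pi)-\lambda B_\omega$.

By (6), Lemma 2(a) and (8),

$$\Delta(\pi')\le24S(\pi')\le24\alpha\Big(2B_\omega+\frac{4\Delta(\pi')}{\lambda}\Big)=\frac{\lambda B_\omega}4+\frac{\Delta(\pi')}2.$$

So $\Delta(\pi')\le\lambda B_\omega/2$. By (6) again, $\pi$ improves on stopping by at most

$$\min\big\{1,\ \sqrt{\lambda B_\omega}+\lambda B_\omega\big\}\le2\sqrt{\lambda B_\omega}.$$

Take for $\pi$ the top-down simulation of $\pi^*$, started from the beginning with a fresh seed and reading known outcomes from $\omega$ for free. Then $\mathbb EB_\omega\le\kappa\,\mathrm{cost}(\pi^*)$. This continuation learns everything that $\pi^*$ learns, so its value averaged over $\omega$ is at least $\mathrm{val}(\pi^*)$. Jensen's inequality gives

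$$\mathrm{val}(\pi^*)-\mathrm{val}(\mathrm{MEDIC})\le2\sqrt{192\,\alpha\kappa\,\mathrm{cost}(\pi^*)}\le28\sqrt{\alpha\kappa\,\mathrm{cost}(\pi^*)}.\qquad\square$$

### C.4 Proof of Theorem 5

We use Petrank's gap theorem for three-dimensional matching [23]. There are a constant $\gamma\in(0,1/3)$ and a polynomial-time reduction from 3-SAT to families of $M\le k^3$ triples on $3k$ elements, with the following property.

- *Yes case:* if the formula is satisfiable, some $k$ triples partition the universe.
- *No case:* otherwise, at most $(1-3\gamma)k$ triples are pairwise disjoint.

We may assume that $k$ exceeds any fixed constant and that every element lies in a triple, since other instances can be decided directly. In particular $M\ge k$.

In the no case, any $k$ or fewer triples leave at least a $\gamma$ fraction of the universe uncovered. Indeed, scan them and keep those that meet no earlier triple. A kept triple adds three new elements, and any other adds at most two. So at most $2k+(1-3\gamma)k=3k(1-\gamma)$ elements are covered.

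Let $k\le n_0^{a_0}$ for formulas on $n_0$ variables, where $a_0\ge1$. Set $\delta=1/(4a_0A)$ and $J=\lceil k^\delta\rceil$, and build the locks of Section 4.

**Step 1: the graphical model.** In a lock with secret $\sigma$, let

$$Z_j=(s_j,\ e_j,\ \sigma-s_1-\dots-s_j).$$

Then $\sigma\to Z_1\to\dots\to Z_k$ is a Markov chain: each share before the last is uniform, and the last equals the remainder. The secrets in group $j$ are functions of $Z_j$. So the model is a tree on $O(n)$ variables, each with at most $3k(J+2)^2$ values. This is polylogarithmic in $n$, because $\ln n\ge J\ge k^\delta$.

For the hidden Markov model, list the tests in depth-first order. The state at a test consists of the current $Z_j$ of each of its $J$ enclosing locks. To pass to the next test:

- keep the coordinates above the smallest lock that contains both tests;
- in that lock, keep $Z_j$, or draw $Z_{j+1}$ from it if the group changes;
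- draw the lower coordinates afresh, from the top down.

The outcome of a test is a function of the lowest coordinate. For large $k$ there are at most $(3k(J+2)^2)^J\le k^{4J}\le n^2$ states.

**Step 2: what observations reveal.** A lock of height $0$ is *open* once tested, and its *reading* is the outcome. A higher lock is open if each group contains an open child with a non-blank reading. Its reading is then the sum, modulo $q_\ell$, of one such reading per group. A group with no such child is *unfinished*.

*Claim.* The likelihood of the observations inside an open lock vanishes unless its secret equals its reading. The likelihood of the observations inside a closed lock does not depend on its secret.

We use induction on the height. Height $0$ is clear, and the first statement passes directly from the children to the lock. For the second, take an unfinished group $j$. Its closed children contribute constant factors to the likelihood. Each open child $(j,E)$ is blank and contributes a constant times $\mathbf 1[e_j\notin E]$. So the likelihood does not involve $s_j$. The other $k-1$ shares are independent and uniform whatever the secret. This proves the claim.

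The same factorization shows that in an unfinished group, given the observations and the lock's secret, $e_j$ is uniform on the elements outside the triples opened so far. Also, performing all tests opens every lock and so determines $Y$.

**Step 3: the yes case.** In each group, recursively open the children given by the partition, in a fixed order, until one is non-blank. This opens $(k+1)/2$ children per group on average. The cost of opening a child depends only on the elements drawn inside it, which are independent of $e_j$. So $Y$ is identified with certainty at expected cost

$$B=\big(k(k+1)/2\big)^J.$$

**Step 4: one level in the no case.** Let $R=k^2(1/2+\gamma^2/4)$. Fix a lock of positive height, its secret, and any policy. We show that

$$\mathbb P[\text{the run ends with the lock open and fewer than }R\text{ open children}]\le e^{-k\gamma^4/32}. \tag{9}$$

Put $\tau=\gamma^2/4$. For a set $\mathcal O$ of triples that does not cover the universe, let $\varphi(\mathcal O)$ be the maximum of $\mathbb E\,e^{-\tau T/k}$ over orderings of the other triples. Here $T$ is the position of the first triple that contains a uniformly random element not covered by $\mathcal O$.

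For $\mathcal O=\emptyset$ and any ordering, $\mathbb P[T>i]\ge\max(1-i/k,\gamma)$ for $i<k$. So $T'=\min(T,k)/k$ satisfies

$$\mathbb ET'\ge\int_0^1\max(1-x,\gamma)\,dx=\frac{1+\gamma^2}2.$$

Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$\varphi(\emptyset)\le\exp\big(-\tau(1+\gamma^2)/2+\tau^2/2\big).$$

Let $\mathcal O_j$ be the set of triples opened in group $j$, and define

$$\Psi=e^{-(\tau/k)\cdot\#\{\text{open children}\}}\prod_{j\text{ unfinished}}\varphi(\mathcal O_j).$$

We check that $\Psi$ is a supermartingale. A test affects only one child. If it opens no child, $\Psi$ is unchanged. If it opens a child in a finished group, $\Psi$ decreases.

Consider a test inside a closed child $(j,E)$ of an unfinished group. By Step 2, each outcome that leaves the child closed has a conditional probability that does not depend on the child's secret. So the event that the child opens is conditionally independent of $e_j$. Given that it opens, let $p$ be the probability that $e_j\in E$. Placing $E$ first in the definition of $\varphi$ gives

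$$e^{-\tau/k}\big(p+(1-p)\,\varphi(\mathcal O_j\cup\{E\})\big)\le\varphi(\mathcal O_j),$$

where the second term is omitted if $p=1$. This is the required inequality.

On the event in (9), the final value of $\Psi$ is at least $e^{-\tau R/k}$. The event therefore has probability at most $e^{\tau R/k}\varphi(\emptyset)^k\le e^{-k\gamma^4/32}$.

**Step 5: all levels in the no case.** Let $p_\ell$ be the largest probability, over secrets and policies, of opening a lock of height $\ell$ with fewer than $R^\ell$ tests. Then $p_0=0$.

Consider one child of a lock of height $\ell$. Condition on its secret, on all variables outside it, and on the policy's seed. What remains is a policy for that child alone. So the child opens with fewer than $R^{\ell-1}$ of its own tests with probability at most $p_{\ell-1}$.

If no child opens that cheaply, then fewer than $R^\ell$ tests open fewer than $R$ children. By (9) and a union bound,

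$$p_\ell\le kM\,p_{\ell-1}+e^{-k\gamma^4/32}.$$

Hence $p_J\le n\,e^{-k\gamma^4/32}\le1/n$ for large $k$, since $\ln n\le4J\ln k=o(k)$.

While the top lock is closed, the posterior of $Y$ is uniform by Step 2. So a policy that always uses fewer than $R^J$ tests is correct with probability at most $1/2+1/n$.

**Step 6: the reduction.** Let $\Gamma=(1+\gamma^2/4)^{J/2}$. For large $k$ we have $R\ge(1+\gamma^2/4)\,k(k+1)/2$, and therefore $R^J\ge\Gamma^2B$. Also $J\ge\ln n/(4\ln k)$ and $\ln\ln n\ge\delta\ln k$. So $\Gamma\ge n^{\beta/\log\log n}$ for a constant $\beta>0$ depending only on $\gamma$ and $\delta$.

Suppose an algorithm as in the theorem exists. Run it on a sample from the model, aborting if it exceeds its time bound or would reach $R^J$ tests. Count an aborted run as a failure. By Markov's inequality, in the yes case it succeeds with probability at least $0.51-1/\Gamma$. In the no case it succeeds with probability at most $1/2+1/n$.

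A constant number of runs therefore decides satisfiability with bounded error. For large $k$,

$$(\log n)^A\le k^{2\delta A}\le\sqrt{n_0},$$

so the total time is $2^{O(\sqrt{n_0})}$. This contradicts rETH. □

### C.5 Proof of Corollary 6

If $B<\eta$, a policy of expected cost at most $B$ performs a test with probability below $\eta$, so stopping at once suffices. Assume $B\ge\eta$ and $|\mathcal Y|\ge2$.

Define $\tilde{\mathbb P}$ with the same prior on $Y$ and

$$\tilde{\mathbb P}[\mathbf x_{\mathcal T}\mid y]=\prod_t\mathbb P[x_t\mid y,x_{t-w},\dots,x_{t-1}],$$

ignoring indices below $1$ and choosing undefined conditionals arbitrarily. This model has treewidth at most $w$ given $Y$, and the forward algorithm computes its factors.

Fix $y$ and $t>w$, and condition on $x_{t-w+1},\dots,x_{t-1}$. From time $t-w$ to time $t$, the hidden states form a Markov chain whose kernels are proportional to $T(z,z')\psi(z')$. Here $\psi$ is the likelihood of the remaining observations in the window. Each row of such a kernel dominates $\zeta^2$ times the distribution proportional to $\nu\psi$. Each step therefore contracts total variation by a factor of $1-\zeta^2$.

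Earlier observations affect only the starting law of this chain. So they change the conditional law of $X_t$ by at most $(1-\zeta^2)^w$. Coupling the tests one at a time, $\mathbb P$ and $\tilde{\mathbb P}$ differ by at most $n(1-\zeta^2)^w\le\eta/(3n)$ in total variation.

Consequently, for any policy and decision rule, the expected cost and the expected utility each differ by at most $\eta/3$ between the two models. In particular, a policy of cost at most $B$ under $\mathbb P$ costs at most $2B$ under $\tilde{\mathbb P}$. Apply Corollary 4 to $\tilde{\mathbb P}$ with budget $2B$ and tolerance $\eta/3$, and transfer the guarantee back to $\mathbb P$. □
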